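\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tp}{^{\top}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\begin{document}

\title{Rigidity of Regular Nonlinear Internal Realizations of Stationary Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
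We study nonlinear state-space models of a discrete-time stationary Gaussian process. The state is assumed to be internal (a function of the two-sided output trajectory) and regular (finite-dimensional and almost surely differentiable, with surjective derivative). We prove that its dimension is at least the rank of the covariance Hankel matrix, so that a spectral density admitting such a model is rational. If the density is rational and has no zero at the origin, every such state determines the state of a minimal linear model. The minimal ones are then linear, and they arise from the left all-pass divisors of the conjugate phase function. Rank deficiency and zeros on the unit circle are allowed. If there is a zero of order $k\geq1$ at the origin, a linear state is still determined once the last $k$ outputs are given, but in general not without them. Examples show that internality and regularity cannot be dropped.
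\end{abstract}

\section{Introduction and problem definition}

A basic aim of stochastic realization theory is to list the simplest state-space models of a given stationary process $y$. For linear models of a Gaussian process with rational spectral density $\Phi(z)$, the list is known. The minimal \emph{internal} models, those which use no randomness beyond $y$, correspond to the minimal spectral factors of full column rank \cite{LP-85,LP-15,PP-94}. Baggio and Ferrante \cite{BF} parametrized these factors, for arbitrary rational $\Phi(z)$, by the left all-pass divisors of the conjugate phase function.

The notion of state, however, does not involve linearity: a state is a variable which makes past and future conditionally independent. In this generality the realization problem was studied by van Putten and van Schuppen \cite{PS-79}, Lindquist, Mitter and Picci \cite{LMP-82}, and Taylor and Pavon \cite{TP-88}; see also the survey \cite{S-89}. The closest classification result is that of \cite{PS-83}, where the state is assumed to be jointly Gaussian with the data. To our knowledge, two questions have remained unanswered even for Gaussian ARMA processes. Can a nonlinear internal model have a smaller state than the linear ones? Are there minimal internal models which are not linear?

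If the state is a function of the past outputs, both questions are easy. The state then determines the Kalman predictor, and a rank argument bounds its dimension (see \cite{E-26} for a recent argument of this kind for causal filters). But only the minimum-phase model, among the stable minimal linear ones, has this property. When the state depends on both past and future, conditioning on it introduces a Jacobian which couples the two, and this Jacobian might cancel the coupling present in the Gaussian law. With infinitely many state variables it can indeed do so, as we show in Section~IV.

This paper answers both questions for \emph{regular} states, which are finite-dimensional and have almost surely a surjective derivative. They need not be continuous, and nonlinear acausal models are included. The first answer is negative for every stationary Gaussian process. For a rational density with no zero at the origin the second answer is negative too: every regular state determines a minimal linear one, so the parametrization of \cite{BF} already contains all the minimal regular states. This last property fails for every rational density that does have a zero at the origin.

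The proof has three ingredients. The Jacobian is shown to be, piecewise, a kernel of finite rank. Such kernels cannot cancel an exponential one; this idea appears in K\"ahler geometry in the work of Umehara \cite{U-87}, and we obtain the version we need from a theorem of Ax \cite{A-71}. Finally, stationarity turns the resulting local structure into a single invariant subspace of the zero matrix.

{\noindent\bfseries Paper structure.} Section II defines the models and recalls the linear theory and the tools we use. Section III contains the theorems and their proof. Section IV gives examples, and Section V concludes.

{\noindent\bfseries Notation.} The process $y=\{y_t\}_{t\in\mathbb Z}$ is zero-mean, stationary, Gaussian and $\R^m$-valued. It is defined on its trajectory space $\Omega$, with shift $\theta$. For a random variable $\eta_0$ we put $\eta_t:=\eta_0\circ\theta^t$. All $\sigma$-algebras are completed. The closed linear spans in $L^2$ of the components of $y_t$, for all $t$, for $t<0$ and for $t\geq0$, are $\bH$, $\bH^-$ and $\bH^+$. We set $S\eta:=\eta\circ\theta$, and say that a vector lies in a subspace if its components do. For $h\in\bH$, $\omega+h$ is the trajectory $\{y_t(\omega)+\E[hy_t]\}$. This translation preserves null sets and adds $\E[h\eta]$ to each $\eta\in\bH$. The standard Gaussian measure on any finite or countable product of lines is denoted by $\gamma$. Finally, $G^*(z):=G\tp(1/z)$, and
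\[
n:=\rank\big[\E\,y_{i+j+1}y_0\tp\big]_{i,j\geq0}\leq\infty .
\]

\section{Background definitions and results}

\subsection{Nonlinear realizations}

A \emph{state space} $M$ is a countable disjoint union of Euclidean spaces, and $\dim x$ is the dimension of the one containing $x$. This allows for discrete labels and, through charts, for manifolds.

\begin{Definition}\label{def:real}
Let $x_0=F(y)$, where $F\colon\Omega\to M$ is measurable.
\begin{enumerate}
\item The process $x$ is a \emph{Markovian realization} of $y$ if the past $(x_{s+1},y_s)_{s<0}$ and the future $(x_s,y_s)_{s\geq0}$ are conditionally independent given $x_0$.
\item Let $w_t=w_0\circ\theta^t$ be a normalized Gaussian white noise which generates the same $\sigma$-algebra as $y$. The process $x$ is an \emph{acausal realization} driven by $w$ if, given $x_0$, the joint law of the past $(x_{s+1},y_s,w_s)_{s<0}$ and the future $(x_s,y_s,w_s)_{s\geq0}$ is equivalent to the product of its marginals.
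\end{enumerate}
A \emph{realization} is a process of either kind.
\end{Definition}

Realizations are thus internal by definition. The first kind includes the internal states of stationary models $x_{t+1}=g(x_t,w_t)$, $y_t=g'(x_t,w_t)$ in which the present and future noise is independent of the past. The second is a nonlinear counterpart of the acausal models of \cite{PP-94}, which correspond to spectral factors with unstable poles. It asks only that trajectories through the same state can be concatenated, and $w$ may depend nonlinearly on $y$.

\begin{Definition}\label{def:reg}
The map $F$ is \emph{regular} if there is a measurable family of bounded surjective linear maps $DF(\omega)\colon\bH\to\R^{\dim F(\omega)}$ such that, for each $h\in\bH$ and almost every $\omega$, the function $\epsilon\mapsto F(\omega+\epsilon h)$ has approximate derivative $DF(\omega)h$ at $0$. A realization is \emph{regular} if $x_0$ is a regular function of $y$ and, in the acausal case, also of $w$.
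\end{Definition}

An approximate derivative is a limit of difference quotients along a set of density one, so ordinary derivatives qualify. Some such condition is needed to speak of dimension, since any state can be coded measurably by one real number.

Let $\cP_t$ and $\cF_t$ be the $\sigma$-algebras of the past and of the future at time $t$. Let $\tau>0$ be the density of the joint law of past and future, given $x_0$, with respect to the product of its marginals. For Markovian realizations $\tau=1$. Fubini's theorem, applied to the product of the marginals, gives two facts.
\begin{itemize}
\item[(R1)] $\cP_0\cap\cF_0=\sigma(x_0)$.
\item[(R2)] If $p$ is $\cP_0$-measurable, $f$ is $\cF_0$-measurable and $(p,f)$ determines $y$, then $\cP_0=\sigma(x_0,p)$ and $\cF_0=\sigma(x_0,f)$. Hence the law of $(p,f)$ given $x_0$ has density $\tau$ with respect to the product of its marginals.
\end{itemize}

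\subsection{Linear realizations}

Suppose that $y$ has a rational spectral density $\Phi(z)$ of normal rank $r$. A \emph{minimal spectral factor} is an $m\times r$ rational matrix $W$ of McMillan degree $n$, the least possible, with $WW^*=\Phi$. Let $W_-$ and $\overline W_+$ be the outer and the conjugate outer factor. The \emph{conjugate phase function} is the all-pass function $T$ defined by $\overline W_+=W_-T$. By \cite[Theorem 1]{BF}, the minimal spectral factors are exactly the products $W_-T_\ell$, where $T=T_\ell T_r$ is a factorization into all-pass functions whose McMillan degrees add.

If such a factor $W$ is stable, a minimal realization of it gives a model
\begin{equation}\label{eq:lin}
\xi_{t+1}=A\xi_t+Be_t,\qquad y_t=C\xi_t+De_t,
\end{equation}
with $e$ a normalized white noise in $\bH$. We call $\xi$ a \emph{minimal linear state}. It is a regular Markovian realization of dimension $n$.

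We denote by $k\geq0$ the order of the pole of $T$ at $z=0$. We have $\Phi=\overline W_+T^{-1}W_-^*$, and both $\overline W_+$ and $W_-^*$ are analytic and of rank $r$ at the origin. So $k$ is also the order (the largest partial multiplicity) of the zero of $\Phi$ at the origin.

For an arbitrary $y$, define
\[
\bH^0:=\bH^-\cap\bH^+,\qquad \bG^\pm:=(\bH^\mp)^\perp,\qquad \bN^\pm:=\bG^\pm\cap\bH^\pm .
\]
Translations by $\bG^-$ move only past outputs, and translations by $\bG^+$ only future ones. Note that $\bG^-\cap\bG^+=0$ and $(\bG^-+\bG^+)^\perp=\bH^0$. Let $\nu$ be the rank of the inner product as a pairing between $\bG^-$ and $\bG^+$. The two kernels of this pairing are $\bN^\pm$. The next lemma is a form of the geometric theory of \cite{LP-15}; we prove it to fix coordinates.

\begin{Lemma}\label{lem:lin}
Let $\nu$ and $\dim\bH^0$ be finite. There are $\nu$-vectors $u_0$ in $\bH^-$ and $v_0$ in $\bH^+$, and a matrix $\Gamma\in\R^{\nu\times\nu}$, with the following properties.
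\begin{enumerate}
\item $\bH=\bN^-\oplus\bH^0\oplus\spn(u_0,v_0)\oplus\bN^+$ orthogonally, and $n=\nu+\dim\bH^0$. The density of $(u_0,v_0)$ has the form $\rho_-(u)\rho_+(v)e^{-u\tp v}$.
\item $u_1-\Gamma u_0$ lies in $\bH^+$, and $v_{-1}-\Gamma\tp v_0$ lies in $\bH^-$.
\end{enumerate}
If $y$ has a rational spectral density, then also:
\begin{enumerate}\setcounter{enumi}{2}
\item $\Gamma$ is stable, and $0$ has multiplicity $k$ as a root of its minimal polynomial.
\item For each $\Gamma$-invariant subspace $U\subseteq\R^\nu$, the space
\[
\bX_U:=\bH^0+\{\lambda\tp u_0:\lambda\in U^\perp\}+\{\kappa\tp v_0:\kappa\in U\}
\]
is spanned by a minimal linear state $\xi_0$. In the corresponding model \eqref{eq:lin}, $e_t$ is a linear function of $(\xi_t,\xi_{t+1},y_t)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
1) Choose bases $h^\pm=(h_1^\pm,\dots,h_\nu^\pm)$ of $\bG^\pm\ominus\bN^\pm$ with $\E[h_i^-h_j^+]=\delta_{ij}$. Let $(u_0,v_0)$ be the basis of $\spn(h^-,h^+)$ dual to $(h^-,h^+)$. The decomposition of $\bH$ follows from the definitions. The inverse covariance of $(u_0,v_0)$ is the Gram matrix of $(h^-,h^+)$, which gives the density. Moreover $\bH^-=(\bG^+)^\perp=\bN^-\oplus\bH^0\oplus\spn u_0$, and symmetrically for $\bH^+$. Finally, $n=\dim(\bH^-\ominus\bN^-)$.

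2) The spaces $\bG^-$ and $\bN^-$ are $S^{-1}$-invariant. Define $\Gamma$ by $S^{-1}h^-\kappa\equiv h^-\Gamma\kappa$ modulo $\bN^-$. Then $u_1-\Gamma u_0$ is orthogonal to $\bG^-$. By duality $Sh^+\lambda\equiv h^+\Gamma\tp\lambda$ modulo $\bN^+$, which gives the second claim.

3) In the spectral representation defined by the innovation of $y$, $\bH$ is an $L^2$ space of row $r$-vectors, $S$ is multiplication by $z$, and $y_0$ corresponds to the rows of $W_-=\overline W_+T^{-1}$. Hence $\bG^+$ is the Hardy space $H^2$ of the disk, and $\bH^+=H^2T^{-1}$. A polynomial $q$ annihilates $\Gamma\tp$ if and only if $q(S)\bG^+\subseteq\bH^+$, that is, if and only if $qT$ has no poles in the open unit disk.

4) Put $\bD^-:=\bN^-\oplus h^-U$ and $\bD^+:=\bN^+\oplus h^+U^\perp$. Then $\bH=\bD^-\oplus\bX_U\oplus\bD^+$ orthogonally, and $S^{\pm1}\bD^\pm\subseteq\bD^\pm$. So $\bX_U\oplus\bD^\pm$ is $S^{\pm1}$-invariant and contains $\bH^\pm$. Take a basis $\xi_0$ of $\bX_U$ and project $\xi_1$ and $y_0$ on $\bX_U$. The residuals lie in $\bD^+\ominus S\bD^+$. An orthonormal basis $e_0$ of their span generates a white noise and yields \eqref{eq:lin}. The matrix $A$ is stable because $A^t\E\xi_0\xi_0\tp=\E\xi_t\xi_0\tp\to0$. Therefore $e$ spans $\bH$ and has $r$ components. The transfer function has degree at most $\dim\bX_U=n$, so it is a minimal spectral factor.
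\end{proof}

\subsection{Three tools}

\emph{Whitney's theorem} (\cite{W-51}, \cite[\S3.1]{F-69}). A measurable map from a subset of $\R^d$ to $\R^d$ with approximate partial derivatives almost everywhere agrees with a $C^1$ map off a set of arbitrarily small measure. Consequently, the set where its Jacobian is nonsingular is, up to a null set, a countable disjoint union of compact sets on each of which it agrees with a $C^1$ diffeomorphism.

\emph{Ax's theorem} \cite{A-71}. Let $g_1,\dots,g_N$ be complex power series in finitely many variables, without constant terms and linearly independent over $\mathbb Q$. Then the field $\C(g_1,\dots,g_N,e^{g_1},\dots,e^{g_N})$ has transcendence degree at least $N+1$ over $\C$.

\emph{Flats.} Let $\alpha$ be a probability measure on a Euclidean space. Remove its atoms, then the lines of positive remaining mass, then the planes, and so on. This device is familiar from the theory of random matrix products \cite{Fu-63}. At each stage countably many affine subspaces are removed, and their intersections are null for the remaining measure. So almost every point $u$ is removed with a unique affine subspace $u+U(u)$. We call it the \emph{flat} at $u$, and $U(u)$ its \emph{direction}. By construction:
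\begin{itemize}
\item[(F1)] there are countably many flats;
\item[(F2)] every affine subspace $\mathcal A$ contains the flat at $u$ for $\alpha$-almost every $u\in\mathcal A$.
\end{itemize}
Equivalent measures have the same flats. The \emph{flat of a random vector $u$ given $\cG$} is the flat of its conditional law at the point $u(\omega)$. By the Lusin--Novikov theorem \cite[18.10]{K-95}, the atoms and the flats of a conditional law can be enumerated by $\cG$-measurable functions.

\section{Main results}

\begin{Theorem}\label{thm:dim}
Let $y$ be any stationary Gaussian process and let $x$ be a regular realization of $y$. Then $n<\infty$ and $\dim x_0\geq n$ almost surely. In particular, if $y$ has a spectral density, this density is rational.
\end{Theorem}

\begin{Theorem}\label{thm:rig}
Let $y$ have a rational spectral density $\Phi(z)$, and let $k\geq0$ be the order of its zero at the origin.
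\begin{enumerate}
\item For every regular realization $x$ there are a stable minimal spectral factor $W_-T_\ell$, with state $\xi$, and a measurable map $\Xi$ such that
\[
\xi_t=\Xi(x_t,y_{t-1},\dots,y_{t-k})\quad\text{almost surely.}
\]
In particular, $\xi_t=\Xi(x_t)$ if $k=0$.
\item If $k\geq1$, there is a regular Markovian realization $x$ of dimension $n$ such that no minimal linear state $\xi_0$ is a function of $x_0$.
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{cor}
Let $\Phi(z)$ be rational with no zero at the origin. Among the $\sigma$-algebras $\sigma(x_0)$ of regular realizations, those minimal under inclusion are exactly the $\sigma(\bX_U)$, one for each $\Gamma$-invariant subspace $U$. Moreover, every regular Markovian realization of $y$ is a Markovian realization of a white noise $e$ such that $y=W_-T_\ell\,e$ for a stable minimal spectral factor $W_-T_\ell$.
\end{Corollary}

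The last statement describes the model as a nonlinear all-pass system followed by a minimal linear spectral factor.

The proof has five parts:
\begin{enumerate}
\item[I.] We compute the Jacobian produced by conditioning on a state.
\item[II.] We deduce that the flats of the past and of the future are orthogonal.
\item[III.] We count dimensions and obtain Theorem \ref{thm:dim}.
\item[IV.] We use the dynamics to prove Theorem \ref{thm:rig}, point 1), and Corollary \ref{cor}.
\item[V.] We construct the realization of Theorem \ref{thm:rig}, point 2).
\end{enumerate}

\medskip
{\em Part I.} Parts I and II are static, and use the following setting.
\begin{itemize}
\item $p$ and $f$ are finite or countable families of real random variables. Their joint law has a positive density $\rho$ with respect to $\gamma$.
\item $x=F(p,f)\in M$ has approximate partial derivatives almost surely. The event on which they span $\R^{\dim x}$ is denoted by $\Omega_*$.
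\item The law of $(p,f)$ given $x$ is $\tau\cdot\alpha_x\otimes\beta_x$, where $\alpha,\beta$ are probability kernels and $\tau(x,p,f)>0$.
\end{itemize}
A random variable is \emph{separable} if it is a finite sum $\sum_{l}A_l(x,p)B_l(x,f)$. It is \emph{piecewise separable} on an event if that event is, up to a null set, a countable union of events on each of which it equals a separable variable.

\begin{Lemma}\label{lem:jac}
The variable $(\tau/\rho)^2$ is piecewise separable on $\Omega_*$. The pieces can be chosen so that, on each of them, $x$ stays in one component $\R^d$ of $M$, and the joint law of $x$ and all but $d$ of the coordinates is absolutely continuous with respect to $dx\,d\gamma$.
\end{Lemma}

\begin{proof}
Fix a component $\R^d$ and $d$ coordinates $s=(p_I,f_J)$. Call the remaining coordinates $p'$ and $f'$. Let $E_0$ be the event that $x$ lies in this component and $\partial F/\partial s$ is nonsingular. Countably many such events cover $\Omega_*$.

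For almost every fixed $(p',f')$, Whitney's theorem covers almost all of the section of $E_0$ by countably many sets on which $s\mapsto x$ is injective. Hence, almost surely on $E_0$, the point $s$ is an atom of its conditional law given $(x,p',f')$. Disintegrate
\[
\alpha_x(dp)=\alpha'_x(dp')\,\alpha_{x,p'}(dp_I),\qquad \beta_x(df)=\beta'_x(df')\,\beta_{x,f'}(df_J).
\]
The conditional law of $s$ is equivalent to $\alpha_{x,p'}\otimes\beta_{x,f'}$. So $p_I$ is an atom of $\alpha_{x,p'}$ and $f_J$ is an atom of $\beta_{x,f'}$. Enumerating these atoms, we cover $E_0$ by countably many events
\[
E=E_0\cap\{p_I=\phi(x,p'),\ f_J=\psi(x,f')\},
\]
where $\phi$ and $\psi$ are measurable choices of atoms, of masses $a(x,p')$ and $b(x,f')$.

We compute the law of $(x,p',f')$ on $E$ in two ways. First, for fixed $(p',f')$, the map $s\mapsto x$ is injective on the section of $E$, with inverse $(\phi,\psi)$. By Whitney's theorem and a change of variables, the law is absolutely continuous with respect to $dx\,d\gamma$. Almost surely on $E$, its density is
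\begin{equation}\label{eq:d1}
\rho\;\varphi(p_I)\varphi(f_J)\left|\det\begin{bmatrix}D_x\phi(x,p')\\ D_x\psi(x,f')\end{bmatrix}\right|,
\end{equation}
where $\varphi$ denotes standard Gaussian densities. Here $D_x$ is the approximate derivative in $x$. It exists at the density points of the images of the compact sets in Whitney's theorem, and we set it to zero where it does not exist. Approximate derivatives are unique, so $D_x\phi$ depends only on $(x,p')$ and $D_x\psi$ only on $(x,f')$.

Second, let $\pi$ be the law of $x$. The same law is a restriction of the measure $\tau ab\;\pi(dx)\alpha'_x(dp')\beta'_x(df')$. Take jointly measurable Lebesgue decompositions of the three factors, with densities $\dot\pi,\dot\alpha,\dot\beta$ for the absolutely continuous parts. Every term containing a singular factor is carried by a $dx\,d\gamma$-null set. Thus, almost surely on $E$, the positive quantity \eqref{eq:d1} equals
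\[
\tau\;\dot\pi(x)\;a(x,p')\dot\alpha(x,p')\;b(x,f')\dot\beta(x,f').
\]
Solve for $\tau/\rho$, expand the determinant by Laplace's rule along its first block of rows, and take the square.
\end{proof}

\medskip
{\em Part II.} We now let the coupling in $\rho$ be Gaussian.

\begin{Lemma}\label{lem:orth}
Assume also that $\tau^2$ is piecewise separable and that
\[
\rho=\rho_-(p)\rho_+(f)e^{-u\tp Kv},\qquad u=u(p)\in\R^{\nu_1},\quad v=v(f)\in\R^{\nu_2},
\]
for a constant matrix $K$. Let $U_0$ and $V_0$ be the directions of the flats of $u$ and $v$ given $x$. Then $U_0\perp KV_0$ almost surely on $\Omega_*$. If $u=p$ and $v=f$, then also
\begin{equation}\label{eq:count}
\dim U_0+\dim V_0\geq\nu_1+\nu_2-\dim x\quad\text{almost surely on }\Omega_* .
\end{equation}
\end{Lemma}

\begin{proof}
By Lemma \ref{lem:jac}, $\Omega_*$ is covered by countably many events $E$ on which $e^{-2u\tp Kv}$ is a quotient of two separable variables, with nonzero denominator. Fix one of them, and let $R$ bound the number of terms in both sums. Fix also a typical value of $x$. We may work with $\alpha_x\otimes\beta_x$, which is equivalent to the conditional law.

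1) Call a finite measure on a connected real-analytic manifold \emph{generic} if it vanishes on the zero set of every nonzero analytic function. By Fubini's theorem, products of generic measures are generic.

The law of $u$ splits, along a countable Borel partition, into generic measures on submanifolds of $\R^{\nu_1}$. Indeed, for $j=0,1,\dots,\nu_1$, remove a countable union of connected $j$-dimensional analytic submanifolds of the largest possible remaining mass. The measure removed at stage $j$ vanishes on all submanifolds of smaller dimension. The zero set of a nonzero analytic function on a connected $j$-dimensional manifold lies in a countable union of these, so each removed piece is generic. The law of $v$ splits in the same way.

Consider two pieces, on manifolds $N$ and $N'$, such that $E$ has positive measure within the event that $u$ and $v$ fall in them. We claim that $\dot u\tp K\dot v=0$ for all tangent vectors $\dot u$ of $N$ and $\dot v$ of $N'$. By connectedness the same then holds for the directions of the affine hulls of $N$ and $N'$, and (F2) gives $U_0\perp KV_0$.

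2) Suppose that the claim is false. Draw $p^1,\dots,p^L$ and $f^1,\dots,f^L$ independently from $\alpha_x$ and $\beta_x$ conditioned on the two pieces. By Jensen's inequality, applied twice, all $L^2$ pairs $(p^i,f^j)$ belong to $E$ with positive probability. Consider the analytic functions
\[
g_{ij}:=-2(u^i)\tp Kv^j\quad\text{on }N^L\times N'^L .
\]
When all the pairs are in $E$, the matrix $[e^{g_{ij}}]$ is the entrywise quotient of two matrices of rank at most $R$. The entries of such a quotient are fixed rational functions of $4RL$ parameters, so any $4RL+1$ of them satisfy a fixed nonzero polynomial equation. These equations hold for $[e^{g_{ij}}]$ on a set of positive generic measure, hence identically. The $g_{ij}$ themselves are polynomials in $(\nu_1+\nu_2)L$ coordinates. So the field generated by all $g_{ij}$ and $e^{g_{ij}}$ has transcendence degree at most $(4R+\nu_1+\nu_2)L$.

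On the other hand, the $g_{ij}$ are linearly independent modulo constants. Indeed, a mixed derivative in $u^i$ and $v^j$ annihilates all the others, and some such derivative does not annihilate $g_{ij}$. Ax's theorem, applied to their Taylor series at a point with the constant terms removed, gives transcendence degree greater than $L^2$. For large $L$ this is a contradiction.

3) Let $u=p$ and $v=f$. Given $x$, the product of the two flats takes countably many values. On a piece from Lemma \ref{lem:jac}, the value taken has almost surely positive conditional mass within that piece. There, $\nu_1+\nu_2-d$ of the coordinates have an absolutely continuous conditional law. The projection of the product of the flats on these coordinates is therefore onto, which proves \eqref{eq:count}.
\end{proof}

The hypothesis on $\tau$ holds for every regular realization, with $p,f$ as in (R2). In the Markovian case $\tau=1$. In the acausal case, apply Lemma \ref{lem:jac} to $(w_s)_{s<0}$ and $(w_s)_{s\geq0}$, for which $\rho=1$ and $\Omega_*=\Omega$. It shows that $\tau^2$ is piecewise a finite sum of products of a $\cP_0$-measurable and an $\cF_0$-measurable variable. By (R2), this is piecewise separability for any such pair $p,f$.

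\medskip
{\em Part III.} We prove Theorem \ref{thm:dim}. The joint law of past and future need not be equivalent to a product, so we work on finite-dimensional slices. Take finite-dimensional subspaces $\bL^0\subseteq\bH^0$ and $\bL^\pm\subseteq\bG^\pm$, and let $\bL$ be their sum, which is direct. Choose a basis in each of them, orthonormal in $\bL^0$.

The projection on $\bH^\pm$ is injective on $\bL^0\oplus\bL^\pm$ and zero on $\bL^\mp$. Hence there is a system $(p,f)$ biorthogonal to the basis of $\bL$, where $p$ lies in $\bH^-$ and corresponds to $\bL^0\oplus\bL^-$, and $f$ lies in $\bH^+$ and corresponds to $\bL^+$. As the components of $p$ corresponding to $\bL^0$ we take the basis of $\bL^0$ itself. By (R1), these components are functions of $x_0$.

Let $\zeta^\pm$ be countable families spanning $\bH^\pm\cap\bL^\perp$. Together they span $\bL^\perp$. To see this, note that their orthogonal complement is $(\bG^++\bL)\cap(\bG^-+\bL)$. This equals $\bL$, because the sum $\bG^-+\bH^0+\bG^+$ is direct.

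Given $\zeta=(\zeta^-,\zeta^+)$, the vector $(p,f)$ is Gaussian, and its inverse covariance is the Gram matrix of the basis of $\bL$. Its density thus has the form required in Lemma \ref{lem:orth}, with $u=p$ and $v=f$. The matrix $K$ has zero rows for $\bL^0$, and its rank is that of the pairing between $\bL^-$ and $\bL^+$. The partial derivatives of $x_0$ in $(p,f)$ are the values of $DF$ on the basis of $\bL$. By (R2), applied to $(\zeta^-,p)$ and $(\zeta^+,f)$, the law of $(p,f)$ given $(x_0,\zeta)$ is a product measure multiplied by $\tau$ and by a normalizing function of $(x_0,\zeta)$. So Lemma \ref{lem:orth} applies for almost every fixed $\zeta$.

Vectors in $U_0$ have zero $\bL^0$-coordinates. Hence, almost surely on the event that $DF|_{\bL}$ is onto,
\[
\dim\bL-\dim x_0\leq\dim U_0+\dim V_0\leq\dim\bL^-+\dim\bL^+-\rank K .
\]
That is, $\dim x_0\geq\dim\bL^0+\rank K$. Let the three subspaces increase to dense subspaces of $\bH^0$ and $\bG^\pm$. The spaces $\bL$ then have dense union in $\bH$, so $DF|_{\bL}$ is eventually onto. We obtain
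\begin{equation}\label{eq:bound}
\dim x_0\geq\dim\bH^0+\nu\quad\text{almost surely.}
\end{equation}
The right-hand side is therefore finite, and equals $n$ by Lemma \ref{lem:lin}. Rationality of the density follows from Kronecker's theorem on Hankel matrices of finite rank.

\medskip
{\em Part IV.} From now on $y$ has a rational spectral density. It then has a linear realization, so Lemma \ref{lem:lin} applies by \eqref{eq:bound}. The shift is mixing, since $y$ is Gaussian and its covariances tend to zero. Let $\Pi$ be the spectral projection of $\Gamma$ associated with its nonzero eigenvalues, so that $\Gamma^k=\Gamma^k\Pi$.

Let $U_t$ be the direction of the flat of $u_t$ given $x_t$, and define $V_t$ likewise from $v_t$. The laws of $u_t$ given $x_t$ and given $\cF_t$ are equivalent. So $U_t$ is also the direction of the flat given $\cF_t$, and similarly $V_t$ is that given $\cP_t$.

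\begin{Lemma}\label{lem:dyn}
There is a nonrandom $\Gamma$-invariant subspace $U\subseteq\im\Pi$ such that $U\subseteq U_0$ almost surely and $\Pi u_0$ modulo $U$ is a function of $x_0$.
\end{Lemma}

\begin{proof}
We use that $\cF_1\subseteq\cF_0$ and that $u_1-\Gamma u_0$ is $\cF_0$-measurable.

1) The flat $u_1+U_1$ is one of countably many $\cF_1$-measurable affine subspaces. Their preimages under the affine map $u\mapsto\Gamma u+(u_1-\Gamma u_0)$ are $\cF_0$-measurable. By (F2), each of these preimages which contains $u_0$ also contains $u_0+U_0$. Hence
\begin{equation}\label{eq:incl}
\Gamma U_t\subseteq U_{t+1}.
\end{equation}
The matrix $\Gamma$ is invertible on $\im\Pi$. So $\dim\Pi U_t$ is nondecreasing and stationary, and thus does not depend on $t$. It follows that $\Pi U_t=\Gamma^t\Pi U_0$ for $t\geq0$.

2) Choose $t_j\to\infty$ such that $(\lambda/|\lambda|)^{t_j}\to1$ for all nonzero eigenvalues $\lambda$ of $\Gamma$. Then $\Gamma^{t_j}V$ converges in the Grassmannian for every subspace $V\subseteq\im\Pi$. Indeed, by the Jordan form of an exterior power of $\Gamma$, a Pl\"ucker vector of $\Gamma^tV$ is a positive multiple of
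\[
\sum_\mu(\mu/|\mu|)^t\eta_\mu+o(1).
\]
Here the sum is nonempty, and the $\eta_\mu$ are eigenvectors for distinct eigenvalues $\mu$, which are products of the $\lambda$'s. Along $t_j$ this tends to $\sum_\mu\eta_\mu\neq0$.

Let $g$ be a continuous function on the Grassmannian. Then $g(\Pi U_{t_j})$ converges in $L^2$, and by mixing its weak limit is constant. Its variance does not depend on $j$, so it is zero. Thus $\Pi U_t$ is almost surely a fixed subspace $U$, and $\Gamma U=U$. By \eqref{eq:incl}, $U=\Gamma^kU_{-k}\subseteq U_0$.

3) Let $z_t$ be the class of $\Pi u_t$ in $\im\Pi/U$. On this space $\Gamma$ induces a stable invertible map $\bar\Gamma$. By (F1), the law $\mu_t$ of $z_t$ given $\cF_t$ is purely atomic. The law $\mu'$ of $z_1$ given $\cF_0$ is a translate of the image of $\mu_0$ under $\bar\Gamma$.

Enumerate the atoms of $\mu_1$ by $\cF_1$-measurable functions. They carry $\mu'$ as well. If $m_i$ and $m_i'$ are their masses for $\mu_1$ and $\mu'$, then $m_i=\E[m_i'\mid\cF_1]$. The measures $\mu'$ and $\mu_0$ have the same masses, so stationarity gives $\E\sum_i(m_i')^2=\E\sum_im_i^2$. Hence $\E\sum_i(m_i'-m_i)^2=0$, that is, $\mu'=\mu_1$. The expected covariance $\Sigma$ of $\mu_t$ therefore satisfies $\Sigma=\bar\Gamma\Sigma\bar\Gamma\tp$, and stability forces $\Sigma=0$. So $z_0$ is $\cF_0$-measurable. It is also $\cP_0$-measurable, and (R1) concludes the proof.
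\end{proof}

Reversing time gives a nonrandom subspace $V\subseteq V_0$ such that $\Pi\tp v_0$ modulo $V$ is a function of $x_0$.

Now let $p$ consist of $u_0$ and an orthonormal basis of $\bN^-\oplus\bH^0$. Let $f$ consist of $v_0$ and an orthonormal basis of $\bN^+$. By Lemma \ref{lem:lin} and (R2), Lemma \ref{lem:orth} applies with $K=I$. The coordinate directions span a dense subspace of $\bH$, so $\Omega_*=\Omega$. Hence $U_0\perp V_0$, and therefore $U\perp V$.

We check that $\bX_U$ is determined by $(x_0,y_{-1},\dots,y_{-k})$.
\begin{itemize}
\item The elements of $\bH^0$ are functions of $x_0$ by (R1).
\item For $\kappa\in U$, the variable $\kappa\tp v_0=\kappa\tp\Pi\tp v_0$ is a function of $x_0$, because $\kappa\perp V$.
\item For $\lambda\in U^\perp$, the variable $\lambda\tp\Pi u_0$ is a function of $x_0$ by Lemma \ref{lem:dyn}. The remainder $(I-\Pi)u_0=(I-\Pi)(u_0-\Gamma^ku_{-k})$ lies in
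\[
\bH^-\cap S^{-k}\bH^+=\bH^0+\spn(y_{-1},\dots,y_{-k}).
\]
\end{itemize}
Together with Lemma \ref{lem:lin}, point 4), and the parametrization of \cite{BF}, this proves Theorem \ref{thm:rig}, point 1).

If $k=0$, every $\sigma(x_0)$ thus contains some $\sigma(\bX_U)$. An inclusion $\sigma(\bX_{U'})\subseteq\sigma(\bX_U)$ between Gaussian $\sigma$-algebras implies $\bX_{U'}\subseteq\bX_U$, and hence $U'=U$. This is the first statement of Corollary \ref{cor}. For the second, $e_t$ is a linear function of $(\xi_t,\xi_{t+1},y_t)$. So $(e_s)_{s<0}$ is $\cP_0$-measurable and $(e_s)_{s\geq0}$ is $\cF_0$-measurable, while $e$ and $y$ generate the same $\sigma$-algebra.

\medskip
{\em Part V.} Let $k\geq1$ and take a unit vector $\kappa$ with $\Gamma\kappa=0$. Let $z_0$ be a basis of the $(n-1)$-dimensional space $\bH^0+\{\lambda\tp u_0:\lambda\perp\kappa\}$. Put $a_0:=\kappa\tp u_0$ and $b_0:=\kappa\tp v_0$. Then $(z_0,a_0)$ spans $\bX_{\{0\}}$ and $(z_0,b_0)$ spans $\bX_{\R\kappa}$. Define
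\[
x_0:=\big(\mathbf 1_{\{a_0>b_0\}},\ z_0,\ \max(a_0,b_0)\big)\in\R^n\sqcup\R^n .
\]
This map is piecewise linear and regular.

On $\{a_0>b_0\}$, conditioning on $x_0$ amounts to conditioning on $\bX_{\{0\}}$ and then on an event which, once $a_0$ is known, concerns only the future outputs. Past and future outputs therefore remain independent. The event $\{a_0<b_0\}$ is treated in the same way with $\bX_{\R\kappa}$.

Next, $z_0$ determines $\Gamma u_0$, and $u_t-\Gamma^tu_0$ lies in $\bH^+$ for $t\geq1$. So the future states are functions of $x_0$ and the future outputs. For $t\leq-1$, the variable $b_t=\kappa\tp(v_t-\Gamma\tp v_{t+1})$ lies in $\bH^-$, as do $z_t$ and $a_t$. So the past states are functions of the past outputs. Hence $x$ is a Markovian realization.

Finally, let $\eta\in\bH$ be a function of $x_0$. With positive probability it equals a function of $\bX_{\{0\}}$. Its conditional law given $\bX_{\{0\}}$ is Gaussian with constant variance, so this variance is zero and $\eta\in\bX_{\{0\}}$. Likewise $\eta\in\bX_{\R\kappa}$, so $\eta\in\spn z_0$. This space has dimension $n-1$ and contains no minimal linear state. The proof is complete. \qed

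\section{Examples}

\emph{1) A process with four minimal states.} The example of \cite{BF} has
\[
W_-(z)=\operatorname{diag}\left(\frac{z-1/4}{z-1/2},\ \frac{z-1/3}{z-1/2}\right).
\]
Here $n=2$, $k=0$, and $\Gamma$ is similar to $\operatorname{diag}(1/4,1/3)$, which has four invariant subspaces. The density has infinitely many essentially different minimal spectral factors. By Corollary \ref{cor}, it has exactly four minimal regular state $\sigma$-algebras, and every regular realization contains one of them.

\emph{2) An analytic nonlinear state when $k=1$.} The exception in Theorem \ref{thm:rig} is not caused by discontinuities. Let $y_t=\frac12y_{t-1}+e_t$ in $\R^3=\C\times\R$, with $e$ normalized white noise. For $(\eta,s)\in\C\times\R$ put $\zeta(\eta,s):=\eta/(1+is)$. The level sets of $\zeta$ are the lines $(\zeta,0)+\R\,d(\zeta)$, where $d(\zeta):=(i\zeta,1)$. They form the classical fibration of $\R^3$ by skew lines \cite{OT-13}. The rational submersion
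\[
x_t:=\big(\zeta(y_{t-1}),\ d(\zeta(y_{t-1}))\tp y_t\big)\in\R^3
\]
is a regular Markovian realization of dimension $n=3$. Indeed, the only coupling between past and future is
\[
\exp\big(\tfrac12y_{-1}\tp y_0\big)=\exp\big(\tfrac12(\zeta,0)\tp y_0\big)\exp\big(\tfrac12s\,d(\zeta)\tp y_0\big),
\]
which factors once $\zeta$ and then $d(\zeta)\tp y_0$ are fixed. A linear function $\lambda\tp y_{-1}+\kappa\tp y_0$ of $x_0$ must have $\lambda\perp d(\zeta)$ and $\kappa\in\R\,d(\zeta)$ for almost all $\zeta$. So $x_0$ determines no nonzero element of $\bH$.

\emph{3) Regularity is needed in Theorem \ref{thm:rig}.} Let $y_t=(\eta_t,\eta_t')$, where $\eta_t=e_t-\frac12e_{t-1}$ and $e,\eta'$ are independent scalar normalized white noises. Then $n=1$ and $k=0$. The minimal linear states are the multiples of $u_0\propto\sum_{s<0}2^s\eta_s$ and of $v_0\propto\sum_{t\geq0}2^{-t}\eta_t$, and
\[
u_0v_0=\sum_{s<0\leq t}J_{st}\eta_s\eta_t,\qquad J_{st}:=\tfrac43\,2^{s-t}.
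\]
By a fixed isomorphism of measure spaces, identify each $\eta_t'$ with a family $(g_{t,t+j},g'_{t-j,t})_{j\geq1}$ of independent standard Gaussian variables. Let $\varepsilon_t$ be the sign of $\eta_t$. For $s<t$, put $\lambda_{st}:=(\tanh J_{st}|\eta_s\eta_t|)^{1/2}$ and define $(\chi_{st},\chi'_{st})$ by
\[
g_{st}=\chi_{st}+\lambda_{st}\varepsilon_s\chi_{st}',\qquad g_{st}'=\chi_{st}'-\lambda_{st}\varepsilon_t\chi_{st}.
\]
Let $x_0$ consist of all the $|\eta_t|$ and all the pairs $(\chi_{st},\chi_{st}')$ with $s<0\leq t$, coded by one real number. Future states are functions of $x_0$ and future outputs, and symmetrically for the past.

For $s<0\leq t$, use $(\chi_{st},\chi'_{st})$ as coordinates in place of $(g_{st},g'_{st})$. Over these pairs $\sum\lambda_{st}^2<\infty$ almost surely. By Kakutani's theorem on product measures, the new coordinates have, given $\eta$, a positive density with respect to $\gamma$. It is the product of three convergent factors: a function of $x_0$ and the past signs, a function of $x_0$ and the future signs, and the Jacobian
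\[
\prod_{s<0\leq t}(1+\lambda_{st}^2\varepsilon_s\varepsilon_t)=\frac{e^{u_0v_0}}{\prod_{s<0\leq t}\cosh(J_{st}|\eta_s\eta_t|)} .
\]
This cancels the coupling $e^{-u_0v_0}$ of Lemma \ref{lem:lin}, so $x$ is a Markovian realization. In the new coordinates, changing the sign of $\eta_{-1}$ preserves null sets, fixes $x_0$ and changes $u_0$. The same holds for $\eta_0$ and $v_0$. Thus $x_0$ determines no minimal linear state.

\emph{4) Internality is needed in Theorem \ref{thm:dim}.} The transition density of a scalar first-order autoregression is positive and continuous. It is therefore a countable sum $\sum_ia_i(y_{t-1})b_i(y_t)$, with $a_i\geq0$ and probability densities $b_i$; compare \cite{LE-17}. Draw $x_t=i$ with probability $a_i(y_{t-1})$, and then $y_t$ from $b_i$. This state uses external noise and has dimension $0$, whereas $n=1$.

\section{Conclusions}

Within the class of regular internal models, nonlinearity cannot lower the state dimension of a stationary Gaussian process. For a rational density without a zero at the origin it produces no new minimal states either, so the all-pass divisors of \cite{BF} account for all of them. A zero at the origin is immaterial in the linear theory, where a M\"obius transformation removes it. In the nonlinear theory it is exactly the condition under which a regular state can avoid containing a minimal linear one. In that case Theorem \ref{thm:rig} limits the discrepancy to $k$ output samples, but we have not classified the minimal nonlinear states.

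\end{document}
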